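\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sign}_+}
\newcommand{\ow}{\overline{\omega}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\oeps}{\overline{\epsilon_e}}
\newcommand{\ueps}{\underline{\tilde\epsilon}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Corrected Gain Conditions for Potential Field and Sliding Mode Attitude Control with One Forbidden Zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note revisits the main theorem of Mancini and Ruggiero (2025), which gives closed-form gains for spacecraft reorientation by Artificial Potential Field (APF) guidance and Sliding Mode Control (SMC). Its conclusions are finite-time confinement to a boundary layer and compliance with a torque limit. As printed, the theorem holds vacuously, because the prescribed APF threshold contradicts its torque hypothesis. If the threshold is left free, its torque conclusion is false. Both conclusions are proved here for the same control law and any threshold, with a corrected gain interval. As in the original argument, there is one forbidden zone, uncertainties and momentum are bounded, and the trajectory is assumed to respect the rate and pointing limits. It must also avoid the two discontinuities of the guidance law, a condition that the original leaves implicit. The proof consists of a bound on the reference acceleration and an identity for the saturation function, and it invokes no stability theorem.
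\end{abstract}

\end{frontmatter}

\section{Introduction}
A spacecraft carrying a sensitive instrument has to slew without pointing it at bright objects, and with limited torque. APF guidance provides a reference angular rate for this task, and SMC tracks it in spite of uncertainties; see \cite{barman} for a recent design and further references. In \cite{MR}, Mancini and Ruggiero proposed explicit gains for such a scheme. Their main result, \cite[Proposition 2]{MR}, asserts that the sliding variable settles in a boundary layer in finite time while the torque stays below its limit. The argument differentiates $\sigma^T\sigma$, estimates four groups of terms, splits the attractive field into two cases, and applies a finite-time Lyapunov theorem. Its estimate of the control term covers only the states in which all three channels are saturated.

The tools used below are classical. Boundary layers go back to \cite{slotine}, and the scalar reaching argument can be found in \cite{bessa}. Weighted $l^1$ Lyapunov functions for multivariable relay control appear in \cite{hsu,coutinho}. Expanding a norm to first order along the flow is the device behind logarithmic norms \cite{soderlind}, and the scalar part of the error quaternion is a standard Lyapunov tool \cite{wen}. The closest later statement is \cite[Theorem 1]{formation}, which concerns a cubic boundary layer in formation flight. It again uses a quadratic function, and its input matrix is known and diagonal.

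The contributions of this note are as follows.
\begin{enumerate}
\item \emph{A short proof with corrected gains.} Proposition \ref{prop:main} gives both conclusions, with an explicit reaching time, for one forbidden zone and under assumptions (A1) and (A2) of Section \ref{sec:problem}. The first is the rate and pointing bound used in \cite{MR}. The second keeps the trajectory away from the discontinuities of the guidance. One identity handles all saturation patterns, and one projection handles both branches of the attractive field. The tracking accuracy \cite[Proposition 3]{MR} is also recovered, without its sign condition.
\item \emph{The status of the printed statement.} Its hypotheses are contradictory (Proposition \ref{prop:printed}). It is therefore true as it stands, but applies to no spacecraft. Once the APF threshold is freed, the printed gain interval violates the torque limit (Remark \ref{rem:counter}), so a correction cannot be avoided.
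\end{enumerate}
One point is not settled. With a free threshold and under (A1), (A2), the printed gain formula is shown to give confinement for every safety factor $k\geq\sqrt3$, but for $1<k<\sqrt3$ only under an additional inequality (Corollary \ref{cor}). The corrected formula works for every $k>1$.

Section 2 contains the reaching lemma and Section 3 the model. The proofs and the comparison with \cite{MR} are in Section 4. Section 5 exhibits admissible gains for a real satellite, and Section 6 concludes.

\section{PRELIMINARIES}
\subsection{Notation}
The symbol $\|\cdot\|_p$ stands for the $l^p$ norm and its induced matrix norm, and $\|\cdot\|=\|\cdot\|_2$. Absolute values and inequalities of matrices are entrywise, so that $|A|\leq B$ implies $\|A\|_p\leq\|B\|_p$. With
\[
c_1=\sqrt3,\qquad c_\infty=1,
\]
every $x\in\R^3$ satisfies $\|x\|/\sqrt3\leq\|x\|_p\leq c_p\|x\|$ for $p\in\{1,\infty\}$. The cross product is $x^\times y$, the quaternion product is $\otimes$, and $\overline q$ is the conjugate of $q$. Vectors are identified with pure quaternions. The function $\sgn$ equals $-1$ on negative numbers and $1$ elsewhere.

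\subsection{Definitions and Lemmas}
Fix a layer width $\os>0$, put $S=\os/\sqrt3$, and define
\[
\sat(x)_i=\frac{x_i}{\max\{S,|x_i|\}},\qquad i=1,2,3.
\]
All trajectories are considered on an interval $[0,T)$ with $T\leq\infty$. Derivatives of Lipschitz functions are taken almost everywhere.

\begin{lemma}\label{lem}
Let $p\in\{1,\infty\}$ and $\gamma,\nu>0$. Let $x$ be a locally Lipschitz solution of
\[
\dot x=-\gamma(\mathbb I_3+E)\sat(x)+f,
\]
where $\|E\|_p\leq\delta$ and $\|f\|_p\leq\gamma(1-\delta)-\nu$. Then
\[
\|x(t)\|_p\leq\max\{S,\ \|x(0)\|_p-\nu t\}.
\]
\end{lemma}
\begin{proof}
Write $s=\sat(x)$ and $V=\|x\|_p$. For $0\leq a\leq S$ one has $|x_i-as_i|=|x_i|-a|s_i|$. Both this quantity and $|s_i|$ are nondecreasing functions of $|x_i|$. Summing or maximizing over $i$ therefore gives
\begin{equation}\label{eq:id}
\|x-as\|_p=\|x\|_p-a\|s\|_p .
\end{equation}
Since $x(t+\varepsilon)=(x-\varepsilon\gamma s)+\varepsilon(f-\gamma Es)+o(\varepsilon)$, Eq. \eqref{eq:id} and the triangle inequality yield
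\[
\dot V\leq-\gamma(1-\delta)\|s\|_p+\|f\|_p .
\]
If $V>S$, then either some $|s_i|=1$ or $s=x/S$. In both cases $\|s\|_p\geq1$, and so $\dot V\leq-\nu$. Thus $V$ cannot rise above $S$ from below, and while above $S$ it falls at rate at least $\nu$.
\end{proof}

\section{MODELING AND PROBLEM STATEMENT}
The model, the guidance law and the control law are those of \cite{MR}.

\subsection{Attitude dynamics and kinematics}
The unit quaternion $q$ and the body rate $\omega$ obey
\begin{equation}\label{eq:dyn}
\dot q=\tfrac12\,q\otimes\omega,\qquad I\dot\omega=-\omega^\times H+\tau+d .
\end{equation}
Here $H$ is the total angular momentum of body and wheels, $\tau$ is the control torque, and $d$ is a continuous disturbance. Note that $\|\dot q\|=\|\omega\|/2$. The rotation matrix $R$ from inertial to body coordinates satisfies $\dot R=-\omega^\times R$.

\subsubsection{Assumptions}\label{sec:ass}
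The inertia $I$ and its nominal value $I^*$ are symmetric and positive definite. As in \cite{MR}, bounds
\begin{equation}\label{eq:bounds}
|I^{-1}-I^{*-1}|\leq M,\qquad\|d\|\leq\overline d,\qquad\|H\|\leq\overline H
\end{equation}
are known, where $M$ is the matrix called $\overline{\hat\Delta_I}$ there. Set
\[
\mu=\|I^{*-1}\|+\|M\|,\qquad\delta_p=\big\|M\,|I^*|\big\|_p .
\]
Then $\|I^{-1}\|\leq\mu$, and $E=(I^{-1}-I^{*-1})I^*$ satisfies $\|E\|_p\leq\delta_p$.

In \cite{MR} it is further assumed that $|I-I^*|<\overline{\Delta_I}<I^*$. This makes the entries of $I^*$ positive, so that $\delta_1=\|MI^*\|_1$. That assumption is used only in Section \ref{sec:compare}.

\subsection{Actuation system}
The wheels impose a torque limit $\ot>0$ and a rate limit $\ow>0$. The torque will be measured through
\[
\beta=\max_{s\in\{-1,1\}^3}\|I^*s\|\ \leq\ \sqrt3\,\|I^*\| .
\]

\subsection{Pointing constraints}
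Let $\hat m$ be the body-fixed boresight, $\hat m_I=R^T\hat m$, and let $\hat n$ be the fixed forbidden direction. Denote by $(\theta,\varphi)$ the spherical coordinates of $\hat m_I$ with pole $\hat n$, and by $b=\hat n^\times\hat m_I/\sin\theta$ the azimuthal unit vector. The shortest rotation from $\hat m_I$ to $\hat n$ has scalar and vector parts
\[
\tilde\eta=\cos(\theta/2),\qquad\tilde\epsilon=-\sin(\theta/2)\,b .
\]
The forbidden zone $\theta<\underline\theta$ is then $\|\tilde\epsilon\|<\ueps=\sin(\underline\theta/2)$.

\subsection{Problem statement}\label{sec:problem}
Let $q_d$ be the constant desired attitude and $(\eta_e,\epsilon_e)=\overline{q_d}\otimes q$. The aim is to find gains that confine the sliding variable to $\|\sigma\|\leq\os$ with $\|\tau\|<\ot$, along every trajectory that satisfies the following on $[0,T)$:
\begin{itemize}
\item[(A1)] $\|\omega\|\leq\ow$ and $\|\tilde\epsilon\|\geq\ueps$;
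\item[(A2)] $\sgn(\eta_e)$ is constant and $2\tilde\eta\|\tilde\epsilon\|^3\geq\ueps^3$.
\end{itemize}
The proof in \cite{MR} also takes both bounds in (A1) as given along the closed loop. Condition (A2) is not stated there, but a condition of this kind is needed to differentiate the guidance law (Remark \ref{rem:reg}). Its inequality follows from (A1) when $\theta\leq120^\circ$. Beyond that angle its left side decreases, so it excludes only a cap around $-\hat n$. For $\underline\theta=15^\circ$ the radius of this cap is below $0.13^\circ$.

\section{GUIDANCE AND CONTROL STRATEGIES}
\subsection{Guidance strategy}
Let $\Pi(x)=x/\max\{1,\|x\|\}$ be the projection onto the unit ball, and let $\oeps>0$ be any threshold. The APF reference rate of \cite{MR} is $\omega^*=R(\omega_a+\omega_r)$, and its two layers can be written as
\begin{equation}\label{eq:apf}
\omega_a=\frac{\ow}{2}\,\sgn(\eta_e)\,\Pi\Big(\frac{\epsilon_e}{\oeps}\Big),\qquad
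\omega_r=\frac{\zeta\,b}{\sin^2(\theta/2)},
\end{equation}
with $\zeta=\ow\,\ueps^2/2$. Nothing below changes if the sign of $\omega_a$ is reversed.

\begin{proposition}\label{prop:apf}
Under (A1) and (A2), $\omega^*$ is Lipschitz in time, and
\[
\|\omega^*\|\leq\ow,\qquad\|\dot\omega^*\|\leq\psi_0\,\ow^2,\qquad
\psi_0=1+\frac1{4\oeps}+\frac1{2\ueps}.
\]
\end{proposition}
\begin{proof}
Each layer in Eq. \eqref{eq:apf} has norm at most $\ow/2$, which gives the first bound. A projection onto a convex set is $1$-Lipschitz, and $\|\dot\epsilon_e\|\leq\|\dot q\|\leq\ow/2$. Hence $\|\dot\omega_a\|\leq\ow^2/(4\oeps)$.

Next, $\dot b$ is orthogonal to $b$ and has norm $|\dot\varphi|$, so
\[
\|\dot\omega_r\|^2=\Big(\frac{\zeta\tilde\eta}{\|\tilde\epsilon\|^3}\Big)^2\dot\theta^2
+\Big(\frac{\zeta}{2\tilde\eta\|\tilde\epsilon\|^3}\Big)^2\dot\varphi^2\sin^2\theta .
\]
The two fractions are at most $\zeta/\ueps^3$, by (A1) and (A2) respectively. Also $\dot\theta^2+\dot\varphi^2\sin^2\theta=\|\dot{\hat m}_I\|^2\leq\ow^2$. Hence $\|\dot\omega_r\|\leq\zeta\ow/\ueps^3=\ow^2/(2\ueps)$.

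The second bound now follows from $\dot\omega^*=-\omega^\times\omega^*+R(\dot\omega_a+\dot\omega_r)$.
\end{proof}

\begin{remark}\label{rem:reg}
The layer $\omega_a$ reverses when $\eta_e$ changes sign, and $\omega_r$ reverses when $\hat m_I$ crosses $-\hat n$ with nonzero speed. The sliding variable defined below then jumps by $2\|\omega_a\|$ or by $2\zeta$. No bounded torque can keep it in a layer of diameter smaller than the jump. These are the events that (A2) rules out.

As for (A1), note that $\dot\theta=b^TR^T\omega$. The ideal motion $\omega=\omega^*$ thus has $\dot\theta\geq\|\omega_r\|-\ow/2>0$ for $0<\theta<\underline\theta$, and cannot enter the forbidden zone. For the closed loop, (A1) remains a hypothesis.
\end{remark}

\subsection{Control strategy}
Let $q^*$ solve $\dot q^*=\frac12q^*\otimes\omega^*$ with $q^*(0)=q(0)$, and let $e_q=(e_\eta,e_\epsilon)=\overline{q^*}\otimes q$. For $\lambda,\gamma>0$, the sliding variable and the torque are
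\begin{equation}\label{eq:smc}
\sigma=\omega-\omega^*+\lambda e_\epsilon,\qquad\tau=-\gamma I^*\sat(\sigma).
\end{equation}
The reaching phase is treated first, and the sliding phase after it.

\begin{proposition}\label{prop:main}
Let a trajectory of Eqs. \eqref{eq:dyn}, \eqref{eq:apf}, \eqref{eq:smc} satisfy the bounds \eqref{eq:bounds}, (A1) and (A2) on $[0,T)$. Choose $p\in\{1,\infty\}$ with $\delta_p<1$, choose $k>1$, and set
\begin{equation}\label{eq:gain}
\gamma=k\,\frac{c_pD_0}{1-\delta_p},\qquad
D_0=\mu(\ow\overline H+\overline d)+\psi_0\ow^2+\lambda\ow .
\end{equation}
Then $\|\sigma(t)\|\leq\os$ for all $t\in[t_r,T)$, where
\[
t_r=\frac{\max\{0,\ \|\sigma(0)\|_p-S\}}{(k-1)\,c_pD_0}.
\]
Moreover $\|\tau\|\leq\beta\gamma$ at all times. In particular, $\|\tau\|<\ot$ whenever
\begin{equation}\label{eq:k}
1<k<\frac{\ot}{\beta}\,\frac{1-\delta_p}{c_pD_0}.
\end{equation}
\end{proposition}
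\begin{proof}
Since $I^{-1}I^*=\mathbb I_3+E$, Eqs. \eqref{eq:dyn} and \eqref{eq:smc} give
\begin{equation}\label{eq:sdot}
\begin{split}
\dot\sigma&=-\gamma(\mathbb I_3+E)\sat(\sigma)+f,\\
f&=I^{-1}(d-\omega^\times H)-\dot\omega^*+\lambda\dot e_\epsilon .
\end{split}
\end{equation}
Multiplication by a unit quaternion preserves norms, so $\|\dot e_\epsilon\|\leq\|\dot q\|+\|\dot q^*\|\leq\ow$. Together with Proposition \ref{prop:apf}, this shows that $\|f\|\leq D_0$, hence $\|f\|_p\leq c_pD_0$. Lemma \ref{lem} applies with $\nu=(k-1)c_pD_0$. For $t\geq t_r$ it gives $\|\sigma\|_p\leq S$, and so $\|\sigma\|\leq\sqrt3S=\os$.

Finally, $\sat(\sigma)$ lies in the cube $[-1,1]^3$, on which the convex function $s\mapsto\|I^*s\|$ is largest at a vertex. Hence $\|\tau\|\leq\beta\gamma$.
\end{proof}

\begin{proposition}\label{prop:slide}
If $T=\infty$ and $\|\sigma(t)\|\leq\os$ for all $t\geq t_r$, then $\limsup_{t\to\infty}\|e_\epsilon(t)\|\leq\os/\lambda$.
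\end{proposition}
\begin{proof}
The scalar part of $2\dot e_q=e_q\otimes\omega-\omega^*\otimes e_q$ reads
\[
2\dot e_\eta=-e_\epsilon^T(\omega-\omega^*)=\lambda\|e_\epsilon\|^2-e_\epsilon^T\sigma .
\]
There is nothing to prove if $\os\geq\lambda$. Otherwise fix $r\in(\os/\lambda,1)$. The inequality $\|e_\epsilon\|\geq r$ means that $e_\eta$ lies in the interval $|e_\eta|\leq\sqrt{1-r^2}$. There $2\dot e_\eta\geq r(\lambda r-\os)>0$ for $t\geq t_r$. If $e_\eta$ is in this interval at such a time, it therefore leaves through the upper end in finite time and cannot return. Thus $\|e_\epsilon\|<r$ for all large $t$.
\end{proof}

\subsection{Comparison with the original gains}\label{sec:compare}
In the present notation, the constants of \cite[Proposition 2]{MR} are
\begin{align*}
\psi&=1+\frac{1+\oeps}{2\oeps}+\frac{1+\ueps}{\ueps}=2\psi_0+\frac12,\\
D&=\mu(\ow\overline H+\overline d)+\psi\ow^2+\sqrt2\lambda\ow\ >\ D_0 .
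\end{align*}
That proposition takes
\begin{equation}\label{eq:orig}
\gamma=k\,\frac{D}{1-\delta_1}>0,\qquad1<k<\frac{\ot}{\|I^*\|}\,\frac{1-\delta_1}{D},
\end{equation}
and its torque hypothesis is that this interval is nonempty:
\begin{equation}\label{eq:hyp}
\ot>\|I^*\|\,D/(1-\delta_1).
\end{equation}

\begin{corollary}\label{cor}
Assume the bounds \eqref{eq:bounds}, (A1), (A2) and $\delta_1<1$. The gain $\gamma=kD/(1-\delta_1)$ gives $\|\sigma\|\leq\os$ on $[t_r,T)$, for a finite $t_r$, whenever $k\geq\sqrt3$. It does so for every $k>1$ if
\[
D\geq\sqrt3D_0\qquad\text{or}\qquad(1-\delta_\infty)D\geq(1-\delta_1)D_0 ,
\]
and in particular if $\delta_\infty\leq\delta_1$.
\end{corollary}
\begin{proof}
In each case $\gamma(1-\delta_p)>c_pD_0$ for $p=1$ or for $p=\infty$. So $\gamma$ has the form \eqref{eq:gain} with some factor larger than one.
\end{proof}

The threshold is not free in \cite{MR}. It is fixed at
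\begin{equation}\label{eq:thr}
\oeps=\frac{(\ow/2)^2}{\|\overline I^{-1}\|\,\ot},\qquad\overline I=I^*+\overline{\Delta_I}.
\end{equation}

\begin{proposition}\label{prop:printed}
If $0<\overline{\Delta_I}<I^*$, $\delta_1<1$ and $\oeps$ is given by Eq. \eqref{eq:thr}, then inequality \eqref{eq:hyp} fails. Consequently, \cite[Proposition 2]{MR} as printed is vacuously true.
\end{proposition}
\begin{proof}
From $0<\overline I<2I^*$ it follows that $\|\overline I\|\leq2\|I^*\|$. Hence
\[
\frac{\|I^*\|D}{1-\delta_1}>\frac{\|I^*\|\,\ow^2}{2\oeps}
=2\|I^*\|\,\|\overline I^{-1}\|\,\ot
\geq\|\overline I\|\,\|\overline I^{-1}\|\,\ot\geq\ot .
\]
The condition $\delta_1<1$ is part of the printed statement, since it requires $\gamma>0$.
\end{proof}

\begin{remark}\label{rem:counter}
Freeing $\oeps$ makes inequality \eqref{eq:hyp} satisfiable, but it repairs neither the statement nor its proof. Take $d=0$ and $\underline\theta<\pi/2$, and start with body and wheels at rest at $q=q_d=(1,0)$, with $\hat m\perp\hat n$. Then (A1) and (A2) hold on an initial interval, and $\sigma(0)=2\zeta\,\hat m^\times\hat n$. With $\os=2\zeta$, any point of the sphere $\|\sigma\|=\os$ is obtained by a choice of $\hat m$ and $\hat n$.

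(i) \emph{The torque conclusion fails.} Choose $\sigma(0)=Ss$, where $s$ is a vertex attaining $\beta$. Then $\|\tau(0)\|=\beta\gamma$, so the torque bound of Proposition \ref{prop:main} is sharp. The average of $\|I^*s\|^2$ over the vertices is $\operatorname{tr}(I^{*2})>\|I^*\|^2$, so $\beta>\|I^*\|$ for every $I^*$. Eq. \eqref{eq:orig} allows $\gamma$ arbitrarily close to $\ot/\|I^*\|$, and then $\|\tau(0)\|>\ot$.

(ii) \emph{The function $\sigma^T\sigma$ can increase.} For small $a>0$ let
\[
I^*=\begin{bmatrix}10a&20a&20a\\20a&1&a\\20a&a&1\end{bmatrix},\quad
I=\begin{bmatrix}18a&37a&37a\\37a&1&a\\37a&a&1\end{bmatrix}.
\]
The symmetric matrix $I^{-1}-I^{*-1}$ has $(1,1)$ entry $-2/(45a)+O(1)$. The rest of its first row is $-1/18+O(a)$, and its lower $2\times2$ block is $O(a)$. Let $M$ be its absolute value with $a$ added to every entry. As $a\to0$, both $MI^*$ and $-E$ tend to the matrix with first row $(8,17,17)/18$ and other rows zero. In particular $\delta_1\to17/18$. At $\sigma(0)=\frac S2(\sqrt{10},1,1)^T$,
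\[
\sigma^T(\mathbb I_3+E)\sat(\sigma)\ \to\ \frac{S}{36}\,(18-7\sqrt{10})<0 .
\]
Fix a small $a$. By Eq. \eqref{eq:sdot}, $\sigma^T\dot\sigma>0$ at $t=0$ for large $k$, and large $k$ is allowed when $\ot$ is large. The bounds \eqref{eq:bounds} and $\delta_1<1$ therefore do not make the ball $\|\sigma\|\leq\os$ invariant. This is why Lemma \ref{lem} uses the smaller sets $\|\sigma\|_p\leq S$. The example says nothing about the values of $k$ left open by Corollary \ref{cor}.
\end{remark}

\section{NUMERICAL EXAMPLE}
This section checks that the interval \eqref{eq:k} can be nonempty for realistic hardware. The DEMETER data used in \cite{MR} are, in SI units,
\[
I^*=\begin{bmatrix}30&-3&0\\-3&30&-2\\0&-2&40\end{bmatrix},
\]
$\ot=8.2\cdot10^{-3}$, $\overline H=0.1968$, $\overline d=8.7\cdot10^{-5}$ and $\underline\theta=15^\circ$. Let $|I-I^*|\leq0.2|I^*|$. The entries of $I^{*-1}$ are positive, so the Neumann series bounds $|I^{-1}-I^{*-1}|$ by $(I^*-0.2|I^*|)^{-1}-I^{*-1}$. Rounding up gives
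\[
M=10^{-3}\begin{bmatrix}8.97&3.07&0.32\\3.07&9.18&1.54\\0.32&1.54&6.41\end{bmatrix}.
\]
Then $\delta_\infty<0.49$, $\mu<0.053$ and $\beta=\sqrt{4078}$.

Select $\lambda=0.01$, $\oeps=0.05$ and $\ow=1.5\cdot10^{-3}$, a slower slew than the $3.7\cdot10^{-3}$ of \cite{MR}. This gives $\psi_0<9.84$ and $D_0<5.75\cdot10^{-5}$. Every gain
\[
1.13\cdot10^{-4}\leq\gamma\leq1.28\cdot10^{-4}
\]
therefore satisfies Eqs. \eqref{eq:gain} and \eqref{eq:k} with $p=\infty$.

\section{CONCLUSIONS}
For one forbidden zone, and along trajectories satisfying the bounds \eqref{eq:bounds}, (A1) and (A2), finite-time confinement of the APF/SMC loop of \cite{MR} follows from the identity \eqref{eq:id} and a bound on $\dot\omega^*$. The gains remain in closed form. The original torque hypothesis cannot be met with the threshold \eqref{eq:thr}, and the correct torque constant is $\beta$ in place of $\|I^*\|$. The results concern the tracking of $(q^*,\omega^*)$. They do not show that the closed loop preserves (A1) and (A2), nor that $q$ converges to $q_d$.

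\end{document}
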